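# IDENTIFIABLE SURFACES OF ARBITRARY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary of a convex set may contain no class-$C^p$ identifiable surface in the sense of Wright. Suppose, however, that the $C^p$ functions in his definition are replaced by convex functions that are differentiable at the base point. It is shown that every closed convex set in $\mathbb R^n$ then satisfies the conditions of the definition at a dense $G_\delta$ set of exterior points. These points are exactly the local minimizers of the dimension of the normal cone at the projection. More generally, a maximal monotone operator on $\mathbb R^n$ has a locally minimal identifiable set that is a topological manifold precisely where the dimension of its values is locally minimal along the graph. The manifold is then Lipschitz, and nondegeneracy holds. For a convex program that is uniquely solvable for all linear perturbations in an open set, finite identification of such a manifold is therefore generic in the sense of Baire, with no semialgebraic hypothesis. Examples show that "dense $G_\delta$" cannot be replaced by "dense open" or "full measure," and that unique solvability cannot be dropped.

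**Key words.** active set identification, identifiable surface, generic property, normal cone, monotone operator

**AMS subject classifications.** 90C25, 90C31, 52A20, 47H05

## 1. Introduction

This paper concerns the family of problems

$$\min_{x\in\Omega}\ F(x)-c^Tx, \tag{1}$$

in which $\Omega\subset\mathbb R^n$ is nonempty, closed, and convex, $F:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, and $c$ is a parameter. Write $N(x)$ for the normal cone to $\Omega$ at $x$. A point $x^*$ solves (1) when $v^*=c-\nabla F(x^*)$ belongs to $N(x^*)$, and it is *nondegenerate* when

$$v^*\in\operatorname{ri}N(x^*). \tag{2}$$

For $F=\frac12\|\cdot\|^2$, the solution is the projection $P(c)$ of $c$ onto $\Omega$.

Wright [19] showed that convergent gradient projection and Newton-like methods reach, in finitely many steps, a *class-$C^p$ identifiable surface* through a nondegenerate solution. Locally, such a surface is the common zero set of $C^p$ functions whose gradients are independent normals to $\Omega$ that surround a prescribed vector in the relative interior of the normal cone. He split several sets with curved boundaries into surfaces of this kind. We ask how much of this structure is present in a convex set about which nothing else is known.

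If the definition is taken literally, there may be none. Let $q_1,q_2,\dots$ be distinct points, dense in $\mathbb R^2$. Take the convex function $\phi(\xi)=\sqrt{\xi_1^4+\xi_2^2}$ from [7], and set

$$\Omega_1=\operatorname{epi}f,\qquad f(\xi)=\sum_j2^{-j}(1+\|q_j\|)^{-2}\phi(\xi-q_j).$$

Directional derivatives of this series can be taken term by term. Hence $\partial f(q_j)$ is a segment, and $f$ is differentiable elsewhere. So $\dim N(x)=2$ on a countable dense subset of $\partial\Omega_1$, and $\dim N(x)=1$ on the rest. By [19, Lemma 2.1], a class-$C^1$ identifiable surface in the boundary is locally a manifold whose codimension equals $\dim N(x)$ at each of its points. Here it could be neither a curve nor an open piece of $\partial\Omega_1$, so no such surface exists.

The capture property itself makes sense without smoothness. We use the formulation of Drusvyatskiy and Lewis [7].

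**DEFINITION 1.** Let $A:\mathbb R^n\rightrightarrows\mathbb R^n$ and $v\in A(x)$.

(a) A set $S$ is *identifiable* at $(x,v)$ if $x_j\in S$ for all large $j$ whenever $(x_j,v_j)\to(x,v)$ in the graph of $A$.

(b) An identifiable set $S$ is *locally minimal* if $\operatorname{dist}(v,A(x_j))\to0$ whenever $x_j\to x$ in $S$.

Condition (b) holds exactly when $S$ is contained, near $x$, in every identifiable set. Locally minimal identifiable sets are therefore locally unique, but they need not exist [7].

The generic existence theorems known to us rest on stratification. Bolte, Daniilidis, and Lewis [4] prove that a generic linear objective on a compact convex semialgebraic (or definable) set has a nondegenerate solution on an identifiable surface. They use the equivalent language of partial smoothness [11]. Drusvyatskiy, Ioffe, and Lewis [5] treat nonconvex semialgebraic problems. Other work starts from a smooth manifold, either in the boundary of the set [17] or in the domain or graph of an operator [12], [15]. Obstructions to smooth identifiable manifolds are studied in [18].

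Two facts are known for arbitrary convex data. First, (2) holds at the solutions of (1) for almost every $c$; this was derived in [6], following [14], from a theorem of Larman [9]. Second, the points with $\dim N(x)\ge k$ can be covered by countably many d.c. (difference-of-convex) surfaces of codimension $k$ [20], and a Lipschitz version holds for monotone operators [1]. Together with Baire's theorem, such coverings yield surfaces that capture the projections of some open sets. These surfaces need not lie in $\Omega$, however, and the argument gives neither minimality nor a criterion at a given point.

In §2 we give such a criterion. For a maximal monotone operator $A$, a locally minimal identifiable set exists and is a topological manifold *if and only if* $\dim A(x)$ has a local minimum along the graph of $A$ (Theorem 2.4). Nondegeneracy is a consequence. For $A=N$ and a nonzero normal, the criterion is also equivalent to Wright's conditions with convex functions in place of $C^p$ functions (Theorem 2.5). A function with finitely many values has a local minimizer in every nonempty open set, and this leads in §3 to generic identification over every closed convex set, provided that (1) is uniquely solvable on an open set of parameters. We do not obtain the second-order conclusions of [4] and [5].

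Below, $B$ and $\bar B$ are the open and closed Euclidean unit balls, $\Pi_U$ is the orthogonal projection onto a subspace $U$, and $\operatorname{par}C$ is the subspace parallel to $\operatorname{aff}C$. A *$k$-disc* is a closed ball of positive radius in a $k$-dimensional affine subspace; a $0$-disc is a point. Manifolds have no boundary and carry the topology induced by $\mathbb R^n$.

## 2. Identifiable surfaces and the dimension of the normal cone

To treat $N$ and $\nabla F+N$ together, we work under the following hypothesis.

*Assumption* 1. The operator $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone.

The first of our two definitions is a nonsmooth version of [19, Definition 2(b)], imposed at the single point $y=x+v$.

**DEFINITION 2.** Let $0\ne v\in N(x)$. A set $S\subset\Omega$ containing $x$ is a *d.c. identifiable surface* at $(x,v)$ if there are $\epsilon>0$ and real functions $g_1,\dots,g_r$ on $x+\epsilon B$ such that, with $S(x;\epsilon)=S\cap(x+\epsilon B)$,

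(i) each $g_i$ is convex, and is differentiable at $x$;

(ii) for $z\in S(x;\epsilon)$, any vectors $q_i\in\partial g_i(z)$, $i=1,\dots,r$, are linearly independent;

(iii) $\partial g_i(z)\subset N(z)$ for all $i$ and all $z\in S(x;\epsilon)$;

(iv) $v\in\operatorname{ri}\operatorname{co}\{\nabla g_1(x),\dots,\nabla g_r(x)\}$; and

(v) $S(x;\epsilon)=\{z\in x+\epsilon B\mid g_1(z)=\dots=g_r(z)=0\}$.

**DEFINITION 3.** A pair $(x,v)$ in the graph of $A$ is *regular* if $\dim A(x')\ge\dim A(x)$ for all pairs $(x',v')$ in the graph that are sufficiently close to $(x,v)$.

Regularity allows the dimension to jump upward on a dense set, as it does for $\Omega_1$. Before turning to the proofs, we show what can go wrong at other pairs.

Let $\Gamma\subset\mathbb R$ be a Cantor set of positive measure. Choose a $C^\infty$ function $\theta\ge0$ with zero set $\Gamma$ and $|\theta''|\le1$, and define

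$$\Omega_2=\operatorname{epi}f,\qquad f(\xi)=\xi_1^2+\sqrt{\xi_2^2+\theta(\xi_1)^2}.$$

The function $f$ is convex, being the maximum of $\xi_1^2+t\theta(\xi_1)+s\xi_2$ over $s^2+t^2\le1$, $t\ge0$. For $a\in\Gamma$, $|s|<1$, and $\lambda>0$, the vector $v_s=\lambda(2a,s,-1)$ lies in the relative interior of the normal cone at $x=(a,0,a^2)$.

Choose $a_j\to a$ outside $\Gamma$. At the point $(a_j,\,s\theta(a_j)/\sqrt{1-s^2})$, the gradient of $f$ is

$$\big(2a_j+\sqrt{1-s^2}\,\theta'(a_j),\ s\big).$$

The corresponding boundary points $x_j(s)$ thus converge to $x$, and their normal cones are rays converging to the ray through $v_s$. A set that is identifiable at $(x,v_s)$ is also identifiable at $(x,v_{s'})$ for $s'$ near $s$, so it contains $x_j(s')$ for large $j$. For $s'\neq s$ this violates Definition 1(b).

Hence no locally minimal identifiable set exists at $(x,v_s)$. The map $(a,s,\lambda)\mapsto x+v_s$ has Jacobian $-\lambda(1+2\lambda+4a^2)\ne0$, so the points $x+v_s$ fill a set of positive measure.

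We now return to a general operator and use the resolvent $J=(I+A)^{-1}$, which equals $P$ when $A=N$. By Minty's theorem [16, Chap. 12], $J$ is defined and single-valued on $\mathbb R^n$, and

$$(J(y)-J(y'))^T(y-y')\ge\|J(y)-J(y')\|^2. \tag{3}$$

Moreover, $y\mapsto(J(y),y-J(y))$ is a homeomorphism onto the graph of $A$. Put $y=x+v$. A set $S$ is identifiable at $(x,v)$ exactly when $J(O)\subset S$ for some neighborhood $O$ of $y$. It is then locally minimal exactly when, for every neighborhood $O$ of $y$, the set $J(O)$ contains a neighborhood of $x$ in $S$.

The fibers

$$C(y)=\{z\mid J(z)=J(y)\}=J(y)+A(J(y))$$

are closed and convex. Since $J$ is continuous,

$$y_j\to y,\quad z_j\in C(y_j),\quad z_j\to z\quad\Longrightarrow\quad z\in C(y). \tag{4}$$

Let $r(y)=\dim C(y)$, so that regular pairs correspond to local minimizers of $r$. Let $e(y)$ be the largest dimension of a disc in $C(y)$ centered at $y$. Then $e(y)\le r(y)$, with equality exactly when $y\in\operatorname{ri}C(y)$. When working near one point $y$, we may translate the graph of $A$ so that $y=J(y)=0$.

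**LEMMA 2.1.** *Let $U$ be a subspace with $C(y)\cap(y+U)=\{y\}$. For each $\delta>0$ there is $\eta>0$ such that, for all $a\in\eta B$ and $b\in U\cap\eta B$, the equation*

$$\Pi_U\big(J(y+a+u)-J(y)\big)=b$$

*has a solution $u\in U\cap\delta\bar B$.*

*Proof.* We may assume $U\ne\{0\}$. If $u\in U$ and $\|u\|=\delta$, then $J(y+u)\ne J(y)$. By (3) and compactness, $u^T(J(y+u)-J(y))\ge\mu$ on this sphere for some $\mu>0$. Since $J$ is nonexpansive, the continuous map

$$\Phi(u)=\Pi_U(J(y+a+u)-J(y))-b$$

satisfies $u^T\Phi(u)\ge\mu-2\eta\delta$ there. When $\eta<\mu/(2\delta)$, Brouwer's theorem gives a zero of $\Phi$ in $U\cap\delta\bar B$. $\square$

The next lemma is the source of nondegeneracy. It uses the following theorem of Asplund [2]. Let $K\subset\mathbb R^n$ be compact and convex, let $k<n$, and suppose that $y_0\in K$ is not the center of a $(k+1)$-disc in $K$. Then $y_0$ is a limit of points of $K$, each of which lies on a supporting hyperplane $H$ with $\dim(K\cap H)\le k$. Here $H$ is allowed to contain $K$.

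When $A$ is a subdifferential, the lemma can be read off from Asplund's theorem applied to the epigraph of a convex potential of $J$. In general there is no potential, and we apply the theorem only inside one fiber.

**LEMMA 2.2.** *For every nonempty open set $O\subset\mathbb R^n$, we have $\min_Oe=\min_Or$.*

*Proof.* Let $k=\min_Oe$. We must find a point of $O$ with $r\le k$, and may assume $k<n$. Let $E_m$ be the set of $y$ for which $C(y)\cap(y+\bar B)$ contains a $(k+1)$-disc of radius $1/m$. These sets are closed by (4), and their union is $\{r>k\}$. Let $Z$ be the closure in $O$ of $\{y\in O\mid e(y)=k\}$. This space is nonempty and locally compact. By Baire's theorem, it suffices to show that $Z\setminus E_m$ is dense in $Z$ for each $m$.

Let $O'\subset O$ be an open set meeting $Z$, and choose $y_0\in O'$ with $e(y_0)=k$. Apply Asplund's theorem to $C(y_0)\cap(y_0+\bar B)$. We obtain $y\in C(y_0)\cap O'\cap(y_0+B)$ and a hyperplane $H$ supporting $C(y)$ at $y$, such that $G=C(y)\cap H$ has dimension at most $k$. Every disc in $C(y)$ centered at $y$ lies in $H$, and $e(y)\ge k$. Hence $\dim G=k$ and $y\in\operatorname{ri}G$.

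Translate so that $y=J(y)=0$. Let $\nu$ be a unit normal to $H$ with $\nu^Tz\le0$ on $C(0)$. Put $W=\operatorname{span}G$ and $U=(W+\mathbb R\nu)^\perp$, and choose $\rho>0$ with $W\cap\rho\bar B\subset G$. Since $C(0)\cap U=\{0\}$, Lemma 2.1 supplies $s_j\downarrow0$ and $u_j\to0$ in $U$ such that the points $y_j=s_j\nu+u_j$ satisfy

$$J(y_j)=t_j\nu+w_j,\qquad t_j\in\mathbb R,\quad w_j\in W.$$

This vector is nonzero, because $\nu^Ty_j>0$. Applying (3) to $y_j$ and $z\in W\cap\rho\bar B$ gives $s_jt_j-w_j^Tz\ge0$. Therefore $\rho\|w_j\|\le s_jt_j$, and in particular $t_j>0$.

Now apply (3) to $0$ and any $z\in C(y_j)$. This gives $(t_j\nu+w_j)^Tz\ge0$, and so $\nu^Tz\ge-s_j\|z\|/\rho$. With (4), we conclude that

$$\text{every cluster point of a sequence }z_j\in C(y_j)\text{ lies in }G. \tag{5}$$

The closed convex slices $C(y_j)\cap W^\perp$ contain $y_j$, and they shrink to $\{0\}$. Otherwise infinitely many of them would contain a point of some fixed positive norm, contrary to (5) and $G\cap W^\perp=\{0\}$. For large $j$ the slice is thus compact and has an extreme point $z_j$, with $z_j\to0$.

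A $(k+1)$-disc centered at $z_j$ meets $W^\perp$ in at least a segment centered at $z_j$, so it cannot lie in $C(z_j)=C(y_j)$. Hence $e(z_j)\le k$, and $z_j\in Z\cap O'$ for large $j$. Finally, $z_j\notin E_m$ for large $j$, since (5) would otherwise produce a $(k+1)$-disc in $G$. $\square$

We next show that, near a local minimizer of $r$, all fibers have a definite size. The link between extreme points and the continuity of faces is familiar in convex geometry [8], [13].

**LEMMA 2.3.** *Let $y$ be a local minimizer of $r$, and put $V=\operatorname{par}C(y)$ and $U=V^\perp$. Then $y\in\operatorname{ri}C(y)$. Moreover, there is $\delta>0$ such that for each $\epsilon\in(0,\delta)$ there is $\eta>0$ with*

$$C(y')\cap\big(y+w+(U\cap\epsilon\bar B)\big)\ne\emptyset\qquad\text{for all }y'\in y+\eta B,\ \ w\in V\cap\delta\bar B. \tag{6}$$

*Proof.* Assume $y=J(y)=0$, and let $k=r(0)$. Choose $\delta$ so that $r\ge k$ on $2\delta B$. By Lemma 2.2, $e\ge k$ on this ball. In particular $e(0)=r(0)$, which is the first claim.

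For $y'\in\eta B$, put $Q=C(y')\cap2\delta\bar B$. Since $C(0)\subset V$, (4) allows us to choose $\eta<\delta$ so that $\|\Pi_Uz\|\le\epsilon$ for all such $y'$ and all $z\in Q$. It remains to show that $\Pi_VQ$ contains $V\cap\delta\bar B$.

The compact set $\Pi_VQ$ meets this ball, at $\Pi_Vy'$. If it does not contain the ball, it has a boundary point $w$, relative to $V$, with $\|w\|\le\delta$. Let $z$ be an extreme point of $Q\cap(w+U)$. Then $\|z\|\le\delta+\epsilon<2\delta$, so $e(z)\ge k$, and $z$ is the center of a $k$-disc in $Q$. By extremality, no nonzero direction of this disc lies in $U$. Its projection onto $V$ is therefore a neighborhood of $w$ in $V$, a contradiction. $\square$

We can now prove the criterion.

**THEOREM 2.4.** *Suppose that Assumption 1 holds. Let $v\in A(x)$, $V=\operatorname{par}A(x)$, and $U=V^\perp$. The following statements are equivalent.*

(a) *The pair $(x,v)$ is regular.*

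(b) *Some topological manifold is a locally minimal identifiable set at $(x,v)$.*

(c) *We have $v\in\operatorname{ri}A(x)$, and there is a locally minimal identifiable set at $(x,v)$ of the form*

$$S=\{x+u+h(u)\mid u\in U\cap\tau B\},\qquad\tau>0, \tag{7}$$

*where $h:U\cap\tau B\to V$ is Lipschitz, $h(0)=0$, and the Lipschitz constant of $h$ on $U\cap tB$ tends to $0$ as $t\downarrow0$.*

*Proof.* Translate so that $x=v=0$. Clearly (c) implies (b).

(a) $\Rightarrow$ (c). Lemma 2.3 gives $v\in\operatorname{ri}A(x)$. Take $\delta,\epsilon,\eta$ as in that lemma. We claim that

$$\|\Pi_Vp\|\le\frac\epsilon\delta\|\Pi_Up\|\qquad\text{for }p=J(y')-J(y''),\quad y',y''\in\eta B. \tag{8}$$

Suppose $\Pi_Vp\ne0$, and put $w=\delta\Pi_Vp/\|\Pi_Vp\|$. By (6), there are $u',u''\in U\cap\epsilon\bar B$ with $-w+u'\in C(y')$ and $w+u''\in C(y'')$. Applying (3) to these two points gives

$$0\le p^T(-2w+u'-u'')\le-2\delta\|\Pi_Vp\|+2\epsilon\|\Pi_Up\|,$$

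which is (8).

Let $\eta_0$ correspond to $\epsilon=\delta/2$. By (8), $J(\eta_0B)$ is the graph of a Lipschitz map $h$ from a subset of $U$ into $V$. By Lemma 2.1, $\Pi_UJ(\eta B)$ is a neighborhood of $0$ in $U$ for every $\eta>0$. Thus $h$ is defined on some ball $U\cap\tau B$, and the set (7) contains $J(y')$ for all small $y'$. Furthermore, for every $\eta\le\eta_0$, the set $J(\eta B)$ contains a neighborhood of $0$ in $S$. This proves local minimality. Together with (8), it also proves the statement about Lipschitz constants.

(b) $\Rightarrow$ (a). Let $S$ be the manifold and $d$ its dimension. Choose a homeomorphism $\psi$ from an open neighborhood of $0$ in $S$ onto $\mathbb R^d$, with $\psi(0)=0$. Choose an open ball $O$ centered at $0$ on which $\varphi=\psi\circ J$ is defined.

A minimizer of $r$ on $O$ corresponds to a regular pair. By the implication just proved, $J(O)$ contains a manifold of dimension $n-\min_Or$. Invariance of domain gives $\min_Or\ge n-d$. It therefore suffices to prove that $r(0)\le n-d$. Suppose instead that $r(0)>n-d$, so that $d\ge1$, and write $C=C(0)$.

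We first show that, for a small closed ball $O'\subset O$ centered at $0$,

$$\text{the inclusion }O'\setminus C\to O\setminus C\text{ induces the zero map on }\tilde H_{d-1}, \tag{9}$$

where $\tilde H$ denotes reduced singular homology. If $0\in\operatorname{ri}C$, then $O'\setminus C=O'\setminus V$ for small $O'$. This set is either empty or homotopy equivalent to a sphere of dimension $n-r(0)-1<d-1$, and (9) follows.

If $0\notin\operatorname{ri}C$, take $z_0\in\operatorname{ri}C$ and $t_0>0$ with $-t_0z_0\in O$. Then $-t_0z_0\notin C$. By convexity, the homotopy

$$z\mapsto z+t(z-z_0),\qquad 0\le t\le t_0,$$

maps the complement of $C$ into itself. For small $O'$, it keeps $O'$ inside $O$ and ends in a ball about $-t_0z_0$ that misses $C$. The inclusion is thus null-homotopic, and (9) holds in this case too.

By local minimality, $\varphi(O')$ contains a sphere $\Sigma=\{\xi\in\mathbb R^d\mid\|\xi\|=\rho\}$ with $\rho>0$. The map $\xi\mapsto\varphi^{-1}(\xi)\cap O'$ on $\Sigma$ has compact graph and nonempty convex values. Cellina's approximate selection theorem [3, §1.12] says that every neighborhood of such a graph contains the graph of a continuous map $s:\Sigma\to O'$. Since $\varphi$ is uniformly continuous on $O'$, we can choose $s$ so that

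$$\|\varphi(s(\xi))-\xi\|<\rho\qquad\text{for all }\xi\in\Sigma.$$

Then $s$ takes values in $O'\setminus C$, and $\varphi\circ s$ is homotopic in $\mathbb R^d\setminus\{0\}$ to the inclusion of $\Sigma$. It therefore induces a nonzero map on $\tilde H_{d-1}$. But it factors as

$$\Sigma\to O'\setminus C\to O\setminus C\to\mathbb R^d\setminus\{0\},$$

which contradicts (9). $\square$

For normal cones, the manifold (7) can be cut out by convex functions. In the proof, the choice of basis follows Wright's treatment of open facets [19, Thm. 2.3]. The functions $-w_i^Th$ are $\mathcal U$-Lagrangians of the indicator of $\Omega$, in the sense of [10].

**THEOREM 2.5.** *Let $0\ne v\in N(x)$. A d.c. identifiable surface exists at $(x,v)$ if and only if $(x,v)$ is regular for $N$, that is, if and only if $x+v$ is a local minimizer of $\dim N(P(\cdot))$. Every such surface is a locally minimal identifiable set at $(x,v)$.*

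*Proof.* Put $y=x+v$. Suppose that $(x,v)$ is regular, and let $S$ be the set (7) constructed above. Each $x'\in S$ equals $P(y')$ for some $y'\in y+\eta_0B$, and $N(x')=C(y')-x'$. Decrease $\tau$ so that $\|x'-x\|\le\delta/2$ on $S$. Since $v\in V=\operatorname{span}N(x)$, (6) yields

$$v+\big(V\cap\tfrac\delta2\bar B\big)\subset\Pi_VN(x')\qquad\text{for all }x'\in S. \tag{10}$$

Let $r=\dim V$. Take the vertices $w_1,\dots,w_r$ of an $(r-1)$-simplex in $v+(V\cap v^\perp)$ with barycenter $v$, small enough to lie in the left side of (10). They form a basis of $V$. For $z\in x+\tau B$, define

$$g_i(z)=w_i^T\big(z-x-h(\Pi_U(z-x))\big).$$

Let $x'=x+u'+h(u')\in S$. By (10), there is $p\in U$ with

$$(w_i+p)^T(z-x')\le0\qquad\text{for all }z\in\Omega. \tag{11}$$

Taking $z=x+u+h(u)\in S$ gives

$$-w_i^Th(u)\ge-w_i^Th(u')+p^T(u-u').$$

Thus $-w_i^Th$ has a subgradient at every point of $U\cap\tau B$, so it is convex, and so is $g_i$. Since $h(u)=o(\|u\|)$, we have $\nabla g_i(x)=w_i$. This proves (i) and (iv) of Definition 2, with $\epsilon=\tau$. Every subgradient of $g_i$ lies in $w_i+U$, which proves (ii). Condition (v) holds because the $w_i$ span $V$.

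For $z\in\Omega\cap(x+\tau B)$, use (11) with $u'=\Pi_U(z-x)$ to obtain $g_i(z)\le0$. Hence, if $z'\in S(x;\tau)$ and $q\in\partial g_i(z')$, then $q^T(z-z')\le g_i(z)\le0$ for all $z\in\Omega$ near $z'$. So $q\in N(z')$, which is (iii).

Conversely, let $S$ and $g_1,\dots,g_r$ satisfy Definition 2. Write $v=\sum\lambda_i^*\nabla g_i(x)$ with all $\lambda_i^*>0$, and set

$$\Omega'=\{z\in x+\tfrac\epsilon2\bar B\mid g_i(z)\le0,\ i=1,\dots,r\}.$$

The projection of $y$ onto $\Omega'$ is $x$, and Slater's condition holds because the $\nabla g_i(x)$ are independent. For $y'$ near $y$, the projection $x'$ of $y'$ onto $\Omega'$ therefore satisfies

$$y'-x'=\sum_i\lambda_iq_i,\qquad q_i\in\partial g_i(x'),\quad\lambda_i\ge0,\quad\lambda_ig_i(x')=0. \tag{12}$$

As $y'\to y$, we have $q_i\to\nabla g_i(x)$, and hence $\lambda_i\to\lambda_i^*>0$. So $x'\in S$ for $y'$ near $y$. By (iii), $x'=P(y')$, and by (ii), $\dim N(x')\ge r$.

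Now take $y'=y+tw$ with $w\in N(x)$ and $t>0$ small. Then $x'=P(y')=x$, and (12) shows that $w$ lies in the span of the $\nabla g_i(x)$. Thus $\dim N(x)=r$. We have shown that $(x,v)$ is regular and that $S$ is identifiable. Finally, if $x_j\to x$ in $S$ and $q_{ij}\in\partial g_i(x_j)$, the vectors $\sum_i\lambda_i^*q_{ij}\in N(x_j)$ converge to $v$. So $S$ is locally minimal. $\square$

Each $w_i^Th$ is concave, so the components of $h$ are differences of convex functions; this explains the name in Definition 2. The proof also gives a local reduction. Near $y$, projecting onto $\Omega$ is the same as projecting onto a set described by at most $n$ convex inequalities, with independent active gradients and positive multipliers at $x$.

## 3. Generic finite identification

We first consider the inclusion $c\in A(x)$, and then specialize to (1). Continuity of a set-valued map is understood in the sense of Painlevé and Kuratowski.

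**THEOREM 3.1.** *Suppose that Assumption 1 holds, and let $D$ be a nonempty open subset of the range of $A$. Let $R$ be the set of $c\in D$ for which some pair $(x,c)$ is regular.*

(i) *The set $R$ is dense in $D$.*

*Suppose in addition that $c\in A(x)$ has a unique solution $x(c)$ for every $c\in D$. Then:*

(ii) *The set $R$ is a $G_\delta$.*

(iii) *There is a dense $G_\delta$ subset $R'\subset R$ of $D$ with the following property. For $c\in R'$, let $x=x(c)$ and let $S$ be the manifold (7) at $(x,c)$. Then the restriction of $A$ to $S$ is continuous at $x$, and $S$ is a locally minimal identifiable set at $(x,c')$ for every $c'\in\operatorname{ri}A(x)$.*

(iv) *If $A$ is strongly monotone, then $R$ meets every nonempty open subset of $D$ in a set of positive Lebesgue measure.*

*Proof.* (i) Let $O\subset D$ be nonempty and open. Among all pairs $(x,c)$ in the graph with $c\in O$, any one that minimizes $\dim A(x)$ is regular.

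(ii) The operator $A^{-1}$ has closed graph and is locally bounded on $D$ [16, Chap. 12], so $x(\cdot)$ is continuous. Hence $R$ is the set of local minimizers of $\varrho(c)=\dim A(x(c))$, that is,

$$R=\bigcup_{k=0}^n\big(\{\varrho\le k\}\cap\operatorname{int}\{\varrho\ge k\}\big).$$

The set of $c$ for which $A(x(c))\cap m\bar B$ contains a $(k+1)$-disc of radius $1/m$ is closed in $D$. The union of these sets over $m$ is $\{\varrho>k\}$. So $\{\varrho\le k\}$ is a $G_\delta$, and so is the finite union $R$.

(iii) We use a classical generic continuity argument. For each $\xi\in\mathbb Q^n$, the function $c\mapsto\operatorname{dist}(\xi,A(x(c)))$ is finite and lower semicontinuous. Its points of continuity thus form a dense $G_\delta$ in $D$. Let $R'$ consist of the points of $R$ at which all these functions are continuous.

Fix $c\in R'$. If $z_j\to x$ in $S$, local minimality gives $c_j\to c$ with $z_j=x(c_j)$ for large $j$. Since distance functions are $1$-Lipschitz,

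$$\operatorname{dist}(\cdot,A(z_j))\to\operatorname{dist}(\cdot,A(x))\quad\text{uniformly on bounded sets.} \tag{13}$$

This is the asserted continuity. It also gives the condition in Definition 1(b) for every $c'\in A(x)$.

It remains to prove identifiability at $(x,c')$ for $c'\in\operatorname{ri}A(x)$. Choose $\delta>0$ with $c'+(V\cap\delta\bar B)\subset A(x)$, and let $(x_j,c_j')\to(x,c')$ in the graph. For large $j$, there is $z_j\in S$ with $p_j=x_j-z_j\in V$, and $z_j\to x$. Suppose that $p_j\ne0$ along a subsequence. By (13), there are $b_j\in A(z_j)$ with $b_j-c'-\delta p_j/\|p_j\|\to0$. Monotonicity gives

$$0\le\frac{p_j^T(c_j'-b_j)}{\|p_j\|}\to-\delta,$$

which is impossible. Hence $x_j=z_j\in S$ for large $j$.

(iv) After scaling, $A-I$ is maximal monotone, and $x(\cdot)$ is its resolvent. We use the notation of §2 for this resolvent, so that $x(\cdot)=J$ and $\varrho=r$. Let $y$ minimize $r$ on a nonempty open set $O\subset D$, and put $k=r(y)$, $V=\operatorname{par}C(y)$, and $U=V^\perp$. If $k=n$, then $O\subset R$, so assume $k<n$.

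At any point $y'$ where $J$ is differentiable, $J'(y')$ vanishes on $\operatorname{par}C(y')$. If $y'\in O\setminus R$, then $r(y')>k$, and so $J'(y')$ has rank less than $\dim U$. Suppose that $R\cap O$ is null, and fix a small $\delta>0$. By the theorems of Rademacher and Fubini, for almost every small $w\in V$, the Lipschitz map

$$U\cap\delta\bar B\ni u\mapsto\Pi_UJ(y+w+u)$$

has singular derivative almost everywhere. Its image is then null in $U$, by the area formula. But Lemma 2.1 shows that the image contains a ball of $U$ for every small $w$. $\square$

Applying part (ii) to $I+A$ shows that the regular pairs of *any* maximal monotone operator on $\mathbb R^n$ form a dense $G_\delta$ in its graph. For problem (1), we obtain the following answer to the question of §1.

**THEOREM 3.2.** *Let $\Omega$ be any nonempty closed convex set, and let $F$ be convex and continuously differentiable. Suppose that (1) has a unique solution $x^*=x(c)$ for every $c$ in a nonempty open set $D$, and write $v^*=c-\nabla F(x^*)$. Then, for all $c$ in a dense $G_\delta$ subset of $D$:*

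(i) *The nondegeneracy condition (2) holds.*

(ii) *The operator $N$ has a locally minimal identifiable set $S$ at $(x^*,v^*)$ that is a Lipschitz manifold of dimension $n-\dim N(x^*)$, with tangent space $N(x^*)^\perp$ at $x^*$.*

(iii) *The restriction of $N$ to $S$ is continuous at $x^*$, and $S$ is a d.c. identifiable surface at $(x^*,v)$ for every nonzero $v\in\operatorname{ri}N(x^*)$.*

*If $F$ is strongly convex, then (i) and (ii) also hold on a set of positive measure in every ball in $D$.*

*Proof.* The operator $A=\nabla F+N$ is the subdifferential of a closed proper convex function, so it is maximal monotone. The map $(x,v)\mapsto(x,v+\nabla F(x))$ is a homeomorphism from the graph of $N$ onto that of $A$, and it translates each value. It therefore preserves regularity, identifiability, and local minimality. Parts (i) and (ii), and the last sentence, follow from Theorems 2.4 and 3.1.

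Theorem 3.1(iii) gives the continuity in (iii). It also shows that the manifold $S$ is a locally minimal identifiable set at $(x^*,v)$ for every $v\in\operatorname{ri}N(x^*)$. These pairs are regular, by Theorem 2.4. For $v\neq0$, Theorem 2.5 then provides a d.c. identifiable surface, which agrees with $S$ near $x^*$ by local uniqueness. $\square$

The hypothesis on $D$ holds with $D=\mathbb R^n$ when $F$ is strongly convex, in particular for the projection problem, and also when $F$ is strictly convex and $\Omega$ is compact. It holds with $D=\mathbb R^n\setminus\{0\}$ when $F=0$ and $\Omega$ is compact and strictly convex.

For generic $c$, the capture results [19, Thms. 3.1 and 3.3] now hold without assuming either nondegeneracy or the existence of a surface. Write $F_c(x)=F(x)-c^Tx$.

**THEOREM 3.3.** *Let $c$, $x^*$, and $S$ be as in Theorem 3.2, and suppose that $x_j\to x^*$.*

(i) *If $x_{j+1}=P(x_j-\sigma_j\nabla F_c(x_j))$ with $\inf_j\sigma_j>0$, then $x_j\in S$ for all large $j$.*

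(ii) *Let $\{B_j\}$ be a bounded sequence of symmetric matrices, and let $p_j$ minimize $\nabla F_c(x_j)^Tp+\frac12p^TB_jp$ subject to $x_j+p\in\Omega$. If $p_j\to0$, then $x_j+p_j\in S$ for all large $j$.*

*Proof.* The optimality conditions for the two steps are

$$\frac{x_j-x_{j+1}}{\sigma_j}-\nabla F_c(x_j)\in N(x_{j+1}),\qquad-B_jp_j-\nabla F_c(x_j)\in N(x_j+p_j).$$

In each case the point converges to $x^*$ and the normal converges to $v^*$, so Definition 1(a) applies. $\square$

We close by showing that Theorem 3.2 cannot be strengthened in three natural directions.

First, its conclusions need not hold on a dense open set. Consider the projection onto $\Omega_1$. The exterior points with $r(y)=2$ lie in countably many planes, and $r(y)=1$ at all other exterior points. So the former are not local minimizers of $r$, and by Theorem 2.4, conclusion (ii) fails at them. They are dense in the exterior, because every gradient of $f$ is a limit of subgradients at points $q_j$.

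Second, the conclusions need not hold almost everywhere. For the projection onto $\Omega_2$, we found a set of positive measure on which no locally minimal identifiable set exists at all.

Third, unique solvability on an open set cannot be omitted, even though it holds at generic $c$ in the following example. Take $F=0$ and $n=3$. We adapt to the sphere a category argument of Zamfirescu [21]. Call a unit vector $c$ a *tie* for a compact subset $E$ of the unit sphere if $c^Tx$ has more than one maximizer on $E$. We claim that some $E$ of zero area has a dense set of ties.

Work in the complete space of nonempty compact subsets of the sphere, with the Hausdorff metric. Sets of area less than $1/m$ form a dense open family. Fix an open spherical cap $O$ and a finite set $E_0$, and choose $c\in O$ with $\pm c\notin E_0$. Adding one point close to a maximizer of $c^Tx$, at the same height, gives a nearby finite set $E_1$ with two maximizers $x'$ and $x''$. They are the unique maximizers for $c+tx'$ and $c+tx''$, respectively, and these directions lie in $O$ for small $t>0$.

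Any $E$ close enough to $E_1$ is covered by disjoint small balls about the points of $E_1$, and its maximizers for these two directions lie in different balls. If $E$ had no tie in the connected set $O$, its maximizer would vary continuously there, which is impossible. Baire's theorem, applied to a countable base of caps, proves the claim.

For such an $E$, let $\Omega_3=\operatorname{co}E$. No normal cone of $\Omega_3$ has dimension $3$, since its interior would contain no tie. Let $c$ be a tie, with distinct maximizers $x',x''\in E$ and midpoint $z$. Then

$$N(z)\subset N(x')\cap(x'-x'')^\perp,$$

whereas $x'\in N(x')$ is not orthogonal to $x'-x''$. Hence $\dim N(z)=1$.

Now suppose that $c\ne0$ has a unique maximizer $x$ and that $\pm c/\|c\|\notin E$. Then $N(x)$ contains the independent vectors $c$ and $x$. By the density of ties and the uniqueness of $x$, the pair $(x,c)$ is a limit of pairs with one-dimensional normal cones, so it is not regular. The remaining vectors $c$ lie in the cone over $E\cup(-E)$ or are points of nondifferentiability of the support function. Both of these sets are meager and null. For $\Omega_3$, therefore, the linear objectives that admit a locally minimal identifiable manifold are dense, by Theorem 3.1(i), but form a meager set of measure zero.
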